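# DIMENSION-FREE COMPLEXITY OF TRUST-REGION OPTIMIZATION FOR ZEROTH-ORDER STOCHASTIC ORACLES WITHOUT LIPSCHITZ GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Derivative-free trust-region optimization with adaptive sampling (ASTRO-DF) is known to reach an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2})$ iterations when the gradient is Lipschitz. We give a randomized variant that needs only an upper bound $\Lambda$ on the signed trace of the Hessian, so eigenvalues of both signs may be arbitrarily large. It evaluates four points per iteration. On each fixed problem it uses $o(\epsilon^{-2})$ iterations and $o(\epsilon^{-6})$ oracle calls, almost surely and in expectation. With tuned parameters, initial gap $D$ and noise variance $\sigma^2$, it uses $\mathcal O(\Lambda D\epsilon^{-2}+\sigma^2\Lambda^3D\epsilon^{-6})$ calls, with no dimensional or logarithmic factor. We prove a matching lower bound. We also show that randomization is necessary, and that no other convex upper bound on curvature admits a finite complexity bound unless it implies ours after a linear change of variables.

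## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^d}\ f(x):=\mathbb E[F(x,\xi)],\qquad f^*:=\inf f>-\infty. \tag{1}$$

An oracle call at $x$ returns $F(x,\xi)$ for a fresh, independent $\xi$. For an algorithm with iterates $X_k$, let $T_\epsilon:=\min\{k:\|\nabla f(X_k)\|\le\epsilon\}$, and let $W_\epsilon$ be the number of calls made before iteration $T_\epsilon$.

Blanchet et al. (2019) proved $\mathbb E[T_\epsilon]=\mathcal O(\epsilon^{-2})$ for trust regions with random models. Ha, Shashaani, and Tran-Dinh (2021) stated this rate for ASTRO-DF both in expectation and almost surely; see also Ha and Shashaani (2023). Ha, Shashaani, and Pasupathy (2024) obtained $W_\epsilon=\tilde{\mathcal O}(\epsilon^{-6})$ almost surely. Dzahini et al. (2026) and Shashaani et al. (2026) extended the theory to random subspaces, the latter with $\tilde{\mathcal O}(d\epsilon^{-2})$ iterations. These works assume a Lipschitz gradient. Their sample bounds below $\epsilon^{-6}$ use common random numbers, a stronger oracle than ours.

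A second line of work replaces the dimension by a sum of curvatures. Yue et al. (2023) use sums of singular values of the Hessian. Under a bound $L_*$ on its nuclear norm, Gaussian differences need $\mathcal O(L_*D\epsilon^{-2})$ exact values (arXiv:2612.06907). Peng et al. (2026) prove lower bounds for deterministic methods under a Lipschitz gradient and a curvature trace budget. All these conditions bound every eigenvalue from above, and so give the usual descent inequality.

We assume only

$$\operatorname{tr}\nabla^2f\le\Lambda,$$

which gives neither a descent inequality nor fully linear models. For example, the energy

$$\sum_{a=1}^n\|x_a\|^2+\sum_{a<b}(\|x_a-x_b\|^2+\delta^2)^{-1/2},\qquad x_a\in\mathbb R^3,$$

has $\Lambda=6n$ for every $\delta>0$, although its Hessian has positive and negative eigenvalues of order $\delta^{-3}$.

Our main result, Theorem 7, shows that under this weaker hypothesis

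$$\epsilon^2T_\epsilon\to0\quad\text{and}\quad\epsilon^6W_\epsilon\to0\qquad\text{almost surely and in expectation.}$$

The algorithm need not know $\Lambda$ or $\epsilon$. The theorem also gives nonasymptotic bounds that do not involve $d$. Section 4 shows that these bounds and the hypothesis are sharp.

One comparison is not uniformly in our favor. A gradient Lipschitz constant $\kappa_{Lg}$ gives $\Lambda\le d\kappa_{Lg}$. If nothing better is known, our nonasymptotic sample bound is of order $d^3\epsilon^{-6}$, whereas Akhavan et al. (2024) obtain $d^2\epsilon^{-6}$ on that smaller class.

### 1.1 ASTRO-DF and Its Complexity Theorem

The method of Ha, Shashaani, and Tran-Dinh (2021) estimates $f$ at $2d+1$ coordinate points, with standard errors tied to the squared trust-region radius. It fits a quadratic with diagonal Hessian and tests the minimizer of that model. Their Theorem 9 assumes a twice continuously differentiable objective, a Lipschitz gradient and sub-exponential noise. It asserts that $\mathbb E[T_\epsilon]=\mathcal O(\epsilon^{-2})$ and that $\epsilon^2T_\epsilon$ has a finite positive limit almost surely. We read the second assertion as an almost sure upper bound, the form it takes in the later work.

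### 1.2 Notations and Definitions

Throughout, $Z$ is standard normal in $\mathbb R^d$ and $U$ is an independent uniform variable on $[0,1]$. We write $t^+=\max\{t,0\}$ and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The letter $c$ denotes an absolute constant that may change from line to line.

**Definition 1** (reduction and stationarity). For locally Lipschitz $f$, set

$$R_x(y):=(f(x)-f(y))^+,\qquad\|\nabla f(x)\|:=\limsup_{y\to x}\frac{R_x(y)}{\|y-x\|}.$$

The latter is the usual gradient norm wherever $f$ is differentiable, hence almost everywhere. A point is *$\epsilon$-stationary* if this quantity is at most $\epsilon$.

**Definition 2** (trace bound). A locally Lipschitz $f$ has *trace bound* $\Lambda\ge0$ if $f(x)-\Lambda\|x\|^2/(2d)$ is superharmonic.

For $f\in C^2$ this means $\operatorname{tr}\nabla^2f\le\Lambda$. By the mean value characterization of superharmonicity, trace bounds add under sums and are preserved by mollification and by locally finite minima.

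**Definition 3** (productive points). Fix $\theta,\Delta_{\max}>0$ and let $r_j:=2^{-j}\Delta_{\max}$. A point $x$ is *$j$-productive* if, for some $i\in\{0,\dots,j\}$,

$$\Pr\{R_x(x+2^ir_jZ)\ge2\theta4^ir_j^2\}\ge2^{-9}(i+1)^{-3}.$$

**Assumption 1.** The function $f$ is locally Lipschitz, is bounded below, and has trace bound $\Lambda$.

## 2 EFFECTS OF A TRACE BOUND ON NOISE-FREE RANDOM STEPS

A trust-region analysis must deduce a small gradient from repeated failures. We do this in two steps, neither of which uses a Taylor expansion. Both rely on

$$\mathbb E f(y+sZ)\le f(y)+\Lambda s^2/2. \tag{2}$$

For smooth $f$, inequality (2) follows from Itô's formula, localization and Fatou's lemma, since $f\ge f^*$. Mollification and Fatou's lemma give the general case.

### 2.1 Small Expected Reduction Implies a Small Gradient

The next proof adapts the stopping argument for the weak-type square function inequality of Burkholder (1966).

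**Theorem 1.** Let Assumption 1 hold. Fix $x\in\mathbb R^d$ and $s,g>0$, and put

$$a:=\mathbb E R_x(x+sZ)+\Lambda s^2/2,\qquad X:=x+s\sqrt U Z.$$

Then

$$\Pr\left\{\|\nabla f(X)\|>g\ \text{ or }\ f(X)>f(x)+gs+\Lambda s^2/2\right\}\le\frac{5a}{gs}.$$

*Proof.* Suppose first that $f$ is smooth. Let $B_t$ be a Brownian motion independent of $U$. Put $h=s^2$, $b=gs$ and

$$S_t=f(x)-f(x+B_t)+\Lambda t/2,\qquad\tau=\min\{h,\inf\{t:|S_t|=b\}\}.$$

The strong Markov property and (2) give $S_\tau\le\mathbb E[S_h\mid B_t,\,t\le\tau]$. Hence $\mathbb E S_\tau^+\le\mathbb E S_h^+\le a$.

By Itô's formula, $S$ is a local martingale plus a nondecreasing process, and

$$d(S_t+b)^2=2(S_t+b)\,dS_t+\|\nabla f(x+B_t)\|^2dt.$$

Up to time $\tau$ we have $0\le S_t+b\le2b$. Localization, followed by bounded and monotone convergence, therefore yields $\mathbb E S_\tau\ge0$ and

$$\mathbb E\int_0^\tau\|\nabla f(x+B_t)\|^2dt\le\mathbb E[S_\tau^2+2bS_\tau]\le b\,\mathbb E[|S_\tau|+2S_\tau]\le3ab.$$

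Also $\mathbb E|S_\tau|\le2\mathbb E S_\tau^+\le2a$, so $\Pr\{\tau<h\}\le2a/b$.

Realize $X$ as $x+B_{Uh}$. On $\{\tau=h\}$ we have $f(X)\le f(x)+b+\Lambda h/2$. Moreover,

$$\Pr\{\tau=h,\ \|\nabla f(X)\|>g\}\le\frac{3ab}{hg^2}=\frac{3a}{b}.$$

Adding the two probabilities proves the smooth case.

In general, apply this to mollifications of $f$. Their values converge everywhere, their gradients converge almost everywhere, and their reductions from $x$ are uniformly bounded. Since $X$ has a density, Fatou's lemma and dominated convergence finish the proof. □

### 2.2 Rare Reduction Implies Small Expected Reduction

An algorithm observes how often steps succeed, but Theorem 1 concerns the mean reduction. That mean could be dominated by rare, deep wells. We exclude this by looking at larger radii, in an iteration of Moser's type. We use the following case of the hypercontractive inequality of Nelson (1973): if $\varphi$ is bounded and measurable on $\mathbb R^d$ and $\bar\varphi(z):=\mathbb E\varphi(z/2+\sqrt3Z/2)$, then

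$$\|\bar\varphi(Z)\|_3\le\|\varphi(Z)\|_{3/2}. \tag{3}$$

**Theorem 2.** Let Assumption 1 hold. Suppose that $x$ is not $j$-productive and that $f(x)-f^*\le(j+1)!\,\theta\Delta_{\max}^2$. Then

$$\|R_x(x+r_jZ/2)\|_3\le(4\theta+\Lambda)r_j^2.$$

*Proof.* Write $r=r_j$ and $u_i=\|R_x(x+2^irZ)\|_3$ for $-1\le i\le j$. By (2), for all $z$ and $s>0$,

$$R_x(x+sz)\le\mathbb E R_x(x+sz+\sqrt3sZ)+3\Lambda s^2/2.$$

Take $s=2^{i-1}r$ with $0\le i\le j$, and apply (3) to $\varphi(z)=R_x(x+2sz)$. This gives

$$u_{i-1}\le\|R_x(x+2^irZ)\|_{3/2}+\tfrac38\Lambda4^ir^2.$$

The variable inside the norm reaches $2\theta4^ir^2$ with probability less than $2^{-9}(i+1)^{-3}$. Splitting on this event and using Hölder's inequality, we obtain

$$u_{i-1}\le\left(2\theta+\tfrac38\Lambda\right)4^ir^2+\frac{u_i}{8(i+1)}.$$

Now iterate, and use $u_j\le f(x)-f^*\le(j+1)!\,\theta4^jr^2$:

$$u_{-1}\le\left(2\theta+\tfrac38\Lambda\right)r^2\sum_{i=0}^j\frac{2^{-i}}{i!}+\frac{u_j}{8^{j+1}(j+1)!}\le\sqrt e\left(2\theta+\tfrac38\Lambda\right)r^2+\frac{\theta r^2}8.$$

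This is at most $(4\theta+\Lambda)r^2$. □

**Corollary 3.** Let $K:=320(\theta+\Lambda)$. Under the hypotheses of Theorem 2, the point $X=x+\frac12r_j\sqrt UZ$ satisfies

$$\Pr\{\|\nabla f(X)\|>Kr_j\ \text{ or }\ f(X)>f(x)+Kr_j^2\}\le1/8.$$

*Proof.* Apply Theorem 1 with $s=r_j/2$ and $g=Kr_j$. Theorem 2 gives $a\le4(\theta+\Lambda)r_j^2$. □

## 3 ALGORITHM ENHANCEMENTS AND COMPLEXITY ANALYSIS

Section 2 suggests the following changes to ASTRO-DF.

1. The design lies on one Gaussian line, as in the three-point method of Bergou et al. (2020). A design point may be accepted directly, as in Ha and Shashaani (2023). Our guarantees come from these steps; the model step is allowed but not needed.
2. The radius has a nonincreasing lower bound $\rho_k$, as in Powell (2006). It is drawn from a geometric ladder above that bound. Golovin et al. (2020) also use such a ladder.
3. A counter decides when to halve $\rho_k$. Each iteration spends one unit, and each success earns a credit.
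4. The iterate $X_k$ is a small random perturbation of the trust-region center $C_k$. With a Lipschitz gradient this is unnecessary (Corollary 9).
5. Sampling follows a two-stage rule in the manner of Stein (1945), with the variance floor of Ha, Shashaani, and Pasupathy (2024) and no logarithmic inflation.

To *estimate* $f(y)$ in iteration $k$, compute the unbiased sample variance $\hat\sigma^2$ of $\lambda_k=3+\lceil\sqrt k\rceil$ pilot calls. Then let $\bar F(y)$ be the mean of

$$N=\left\lceil\frac{(16A)^2\max\{\sigma_0^2,\hat\sigma^2\}}{\theta^2\rho_k^4}\right\rceil,\qquad A:=2^{18}, \tag{4}$$

fresh calls. The constants are chosen for short proofs and are not tuned for practice.

**Algorithm 1** (ASTRO-DF with random directions and radii)

**Require:** $x_0\in\mathbb R^d$ and $\theta,\Delta_{\max},\sigma_0>0$. Set $C_0=x_0$, stage $J_0=0$ and counter $P_0=A$.

For $k=0,1,2,\dots$, with all draws fresh and independent:

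1. *Iterate.* Set $\rho_k=r_{J_k}$. Draw $Z_k,Z_k'$ like $Z$ and $U_k$ like $U$. Report $X_k=C_k+\frac12\rho_k\sqrt{U_k}Z_k'$.
2. *Radius.* Draw $I_k\in\{0,\dots,J_k\}$ with $\Pr\{I_k=i\}\propto(i+1)^{-2}$. Set $\Delta_k=2^{I_k}\rho_k$.
3. *Model.* Estimate $f(C_k+sZ_k)$ at $s=0,\pm\Delta_k$, and interpolate by a quadratic $M_k(s)$.
4. *Subproblem.* Let $s_k$ minimize $M_k$ on $[-\Delta_k,\Delta_k]$, and estimate $f(C_k+s_kZ_k)$.
5. *Acceptance.* Among $C_k\pm\Delta_kZ_k$ and $C_k+s_kZ_k$, let $Y_k$ have the least estimate. If $\bar F(C_k)-\bar F(Y_k)\ge\theta\Delta_k^2$, set $C_{k+1}=Y_k$ and $Q_k=A4^{I_k}$. Otherwise set $C_{k+1}=C_k$ and $Q_k=0$.
6. *Update.* If $P_k-1+Q_k>0$, set $P_{k+1}=P_k-1+Q_k$ and $J_{k+1}=J_k$. Otherwise set $J_{k+1}=J_k+1$ and $P_{k+1}=A(J_{k+1}+1)^6$.

*Stage $j$* consists of the iterations with $J_k=j$, and $n_j$ is their number. Let $\mathcal F_k$ be the history before iteration $k$, and let $\mathcal G_k$ also include the draws in steps 1 and 2. Let $w_k$ count the non-pilot calls in iteration $k$. Let $E_k$ be twice the largest absolute error of its four estimates.

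**Assumption 2.** We have $\operatorname{Var}F(x,\xi)\le\sigma^2$ for all $x$, and one of the following holds.

- (a) $\sigma_0\ge\sigma$. In this case the pilot is skipped and $\hat\sigma:=0$.
- (b) $\mathbb E(F(x,\xi)-f(x))^4\le\mu_4<\infty$ for all $x$. In this case $\sigma_0$ is arbitrary, and $\sigma,\mu_4$ are unknown to the algorithm.

Uniformly sub-exponential noise satisfies (b).

**Theorem 4.** Let Assumption 2 hold. Put $k_0=0$ in case (a) and $k_0=\lceil4\mu_4^2/\sigma_0^8\rceil$ in case (b). Then every $E_k$ is square integrable, and

$$\mathbb E[E_k^2\mid\mathcal G_k]\le\left(\frac{\theta\rho_k^2}{2A}\right)^2\ \ (k\ge k_0),\qquad\mathbb E[w_k\mid\mathcal G_k]\le4+c\,\frac{\sigma_0^2+\sigma^2}{\theta^2\rho_k^4}\ \ (k\ge0).$$

*Proof.* Condition on the history before a point $y$ is sampled, and let $v=\operatorname{Var}F(y,\xi)$. The mean squared error at $y$ is

$$\mathbb E[v/N]\le\left(\frac{\theta\rho_k^2}{16A}\right)^2\mathbb E\frac{v}{\max\{\sigma_0^2,\hat\sigma^2\}}.$$

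The last expectation is at most $1$ if $v\le\sigma_0^2$. Otherwise we are in case (b), where $\operatorname{Var}\hat\sigma^2\le\mu_4/\lambda_k$. Chebyshev's inequality gives $\Pr\{\hat\sigma^2<v/2\}\le4\mu_4/(\lambda_kv^2)$. The expectation is then at most $2+4\mu_4/(\lambda_k\sigma_0^4)$, which is at most $4$ for $k\ge k_0$.

The first bound follows because $E_k^2$ is at most four times the sum of the four squared errors. The second follows from (4) and $\mathbb E\hat\sigma^2\le\sigma^2$. □

Replacing $f$ by $f(\Delta_{\max}\,\cdot)/(\theta\Delta_{\max}^2)$ divides $\Lambda$ by $\theta$, gradients by $\theta\Delta_{\max}$, and $\sigma,\sigma_0$ by $\theta\Delta_{\max}^2$. **In the next two theorems and in the remaining proofs of this section we therefore take $\theta=\Delta_{\max}=1$.** Define

$$\Sigma:=\sum_{k\ge0}\rho_k^2,\qquad G:=\sup_k\,(f(C_k)-f^*),\qquad\Gamma:=1+f(x_0)-f^*+\Big\|\sum_{k<k_0}E_k\Big\|_2.$$

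**Theorem 5.** If $f$ is bounded below and Assumption 2 holds, then $\|\Sigma\|_2+\|G\|_2\le c\Gamma$. In particular, almost surely every stage ends.

*Proof.* The counter is never negative. Hence, at any time, the number of iterations completed in stage $j$ is at most $A(j+1)^6$ plus the credits earned in that stage. Step 5 gives

$$\rho_k^2Q_k\le A\,(f(C_k)-f(C_{k+1})+E_k).$$

Multiply the count for stage $j$ by $4^{-j}$ and sum over $j$. With $\Sigma_n=\sum_{k<n}\rho_k^2$, we get

$$\Sigma_n/A+f(C_n)-f^*\le c+f(x_0)-f^*+\sum_{k<n}E_k.$$

Let $H_n=\sum_{k_0\le k<n}(E_k-\mathbb E[E_k\mid\mathcal F_k])$, a martingale. By Theorem 4,

$$\frac{\Sigma_n}{2A}+f(C_n)-f^*\le c+f(x_0)-f^*+\sum_{k<k_0}E_k+H_n. \tag{5}$$

Taking expectations gives $\mathbb E\Sigma_n\le c\Gamma$. Since $\rho_k\le1$, Theorem 4 also gives $\mathbb E H_n^2\le\mathbb E\Sigma_n$. Doob's inequality now yields $\|\sup_n|H_n|\|_2\le c\sqrt\Gamma$, and (5) proves the claim. □

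Call stage $j$ *regular* if at least half of its iterates satisfy $\|\nabla f(X_k)\|\le Kr_j$.

**Theorem 6.** Let Assumptions 1 and 2 hold. For $j\ge k_0$,

$$\Pr\{\text{stage }j\text{ is not regular},\ G\le(j+1)!\}\le e^{-16(j+1)}.$$

*Proof.* Let $\beta_k=\mathbb I\{\|\nabla f(X_k)\|>K\rho_k\}$, $t=2^{-12}(j+1)^{-5}$, and

$$\zeta_k=\left(\beta_k-\tfrac14-\tfrac14Q_k\right)\mathbb I\{J_k=j,\ f(C_k)-f^*\le(j+1)!\}.$$

We claim that $\mathbb E[e^{t\zeta_k}\mid\mathcal F_k]\le1$. We may assume that the last indicator, which is $\mathcal F_k$-measurable, equals one. Then $k\ge j\ge k_0$.

If $C_k$ is not $j$-productive, Corollary 3 gives

$$\mathbb E[e^{t\zeta_k}\mid\mathcal F_k]\le e^{-t/4}\left(1+\frac{e^t-1}8\right)\le e^{-t/4}(1+t/4)\le1.$$

Suppose that $C_k$ is $j$-productive with index $i$. Consider in turn the events

$$I_k=i,\qquad R_{C_k}(C_k+\Delta_kZ_k)\ge2\Delta_k^2,\qquad E_k\le\rho_k^2.$$

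Their successive conditional probabilities are at least $\frac12(i+1)^{-2}$, $2^{-9}(i+1)^{-3}$ and $\frac12$, the last by Theorem 4. So all three occur with probability at least $q=2^{-11}(i+1)^{-5}$.

When they do, the test in step 5 is passed. Since $(i+1)^5\le16\cdot4^i$, the credit is $Q_k=2^{18}4^i\ge8/q$. As $2t/q\le1$,

$$\mathbb E[e^{t\zeta_k}\mid\mathcal F_k]\le e^t\left(1-q(1-e^{-2t/q})\right)\le e^t(1-t)\le1.$$

Thus $\exp(t\sum_{k<n}\zeta_k)$ is a nonnegative supermartingale starting at one. The counter is zero at the end of the stage, so $n_j=A(j+1)^6+\sum_{J_k=j}Q_k$. On the event in the theorem, $\sum_{J_k=j}\beta_k>n_j/2$, and hence

$$t\sum_k\zeta_k>tA(j+1)^6/4=16(j+1).$$

The maximal inequality for nonnegative supermartingales completes the proof. □

We can now prove the main theorem, stated in the original units.

**Theorem 7.** Let Assumptions 1 and 2 hold, and let $\theta,\Delta_{\max}>0$ be arbitrary. Algorithm 1 satisfies the following.

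(i) In case (a), put $D_0=f(x_0)-f^*+\theta\Delta_{\max}^2$. For $0<\epsilon\le(\theta+\Lambda)\Delta_{\max}(\theta\Delta_{\max}^2/D_0)^{1/12}$,

$$\mathbb E[T_\epsilon]\le c\,\frac{(\theta+\Lambda)^2D_0}{\theta\epsilon^2},\qquad\mathbb E[W_\epsilon]\le c\left(\frac{(\theta+\Lambda)^2D_0}{\theta\epsilon^2}+\frac{\sigma_0^2(\theta+\Lambda)^6D_0}{\theta^3\epsilon^6}\right).$$

(ii) In both cases,

$$\mathbb E\int_0^1(\epsilon T_\epsilon+\epsilon^5W_\epsilon)\,d\epsilon<\infty.$$

Consequently $\epsilon^2T_\epsilon\to0$ and $\epsilon^6W_\epsilon\to0$ as $\epsilon\to0$, almost surely and in expectation.

*Proof.* Let $J^*$ be the least $j\geq0$ such that all stages from $j$ on are regular. For $j\ge k_0$, Theorems 5 and 6 give

$$\Pr\{J^*>j\}\le\frac{c\Gamma}{(j+1)!}+2e^{-16(j+1)}.\tag{6}$$

Summing these bounds shows that $\mathbb E2^{12J^*}\le2^{12k_0}+c\Gamma$.

For $\epsilon\le K$, let $j_\epsilon$ be the least $j\geq0$ with $Kr_j\le\epsilon$, so that $2^{j_\epsilon}\le2K/\epsilon$. Stage $\max\{j_\epsilon,J^*\}$ contains an $\epsilon$-stationary iterate. For $p\in\{2,6\}$ it follows that

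$$V_p(\epsilon):=\sum_{k<T_\epsilon}\rho_k^{2-p}\le\sum_{j\le j_\epsilon}n_jr_j^{2-p}+2^{pJ^*}\Sigma\le\left((2K/\epsilon)^p+2^{pJ^*}\right)\Sigma. \tag{7}$$

By the Cauchy–Schwarz inequality,

$$\mathbb E[2^{pJ^*}\Sigma]\le c\Gamma\,(2^{12k_0}+c\Gamma)^{p/12}. \tag{8}$$

Note that $V_2(\epsilon)=T_\epsilon$ and $\{k<T_\epsilon\}\in\mathcal G_k$. Theorem 4 therefore gives

$$\mathbb E[W_\epsilon]\le4\mathbb E V_2(\epsilon)+c(\sigma_0^2+\sigma^2)\mathbb E V_6(\epsilon)+20\,\mathbb E[T_\epsilon^{3/2}]. \tag{9}$$

The last term counts the pilot calls and is absent in case (a).

For (i), we have $k_0=0$, $\Gamma=D_0$ and $\Gamma^{1/12}\le(1+\Lambda)/\epsilon$. Then (7) and (8) give $\mathbb E V_p(\epsilon)\le c\Gamma((1+\Lambda)/\epsilon)^p$. Insert this in (9) and undo the scaling.

For (ii), observe that $j\le j_\epsilon$ implies $\epsilon\le2Kr_j$, and that $\sum_jn_jr_j^2=\Sigma$. Integrating the first bound in (7) gives

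$$\int_0^K\epsilon^{p-1}V_p(\epsilon)\,d\epsilon\le K^p(2^p+2^{pJ^*})\Sigma. \tag{10}$$

The right side is integrable by (8). Also, (7) and Hölder's inequality give

$$\|T_\epsilon\|_{3/2}\le\left((2K/\epsilon)^2+\|4^{J^*}\|_6\right)\|\Sigma\|_2=\mathcal O(\epsilon^{-2}).$$

So the pilot term in (9) is $\mathcal O(\epsilon^{-3})$, which is integrable against $\epsilon^5$. This proves the integral bound; its upper limit is immaterial because $T_\epsilon$ and $W_\epsilon$ are nonincreasing.

The same monotonicity gives

$$\epsilon^2T_\epsilon+\epsilon^6W_\epsilon\le6\int_0^\epsilon(uT_u+u^5W_u)\,du.$$

The right side tends to zero almost surely and in expectation. □

The hitting time does not identify which iterate is stationary. Regular stages provide an output rule.

**Corollary 8.** Suppose that Assumption 1 holds, the noise variance is at most $\sigma^2$, and $f(x_0)-f^*\le D$, where $\Lambda,\sigma,D>0$ are known. If $\epsilon^2\le\Lambda D$, then

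$$c\left(\Lambda D\epsilon^{-2}+\sigma^2\Lambda^3D\epsilon^{-6}\right) \tag{11}$$

oracle calls suffice to return a single point that is $\epsilon$-stationary with probability at least $1/3$.

*Proof.* Use case (a) with $\theta=\Lambda$, $\Delta_{\max}^2=D/\Lambda$ and $\sigma_0=\sigma$, so that $\Gamma\le2$. By (6), there is an absolute $j_0$ such that each stage $j\ge j_0$ is regular with probability at least $0.9$. Run through stage $j=\max\{j_0,j_\epsilon\}$ and return a uniformly chosen iterate of that stage.

In normalized units the expected cost is at most $c(4^j+\sigma^264^j)\mathbb E\Sigma$, which is of order (11). Abort if the cost would exceed ten times this bound. The success probability is at least $0.45-0.1>1/3$. □

**Corollary 9.** Let $f$ be bounded below and let Assumption 2 hold.

(i) If $\nabla f$ is Lipschitz, Theorem 7(ii) also holds with the centers $C_k$ in place of $X_k$.

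(ii) If $f\in C^2$ and $\operatorname{tr}\nabla^2f$ is bounded above on each sublevel set, then $\epsilon^2T_\epsilon\to0$ almost surely.

*Proof.* (i) Assumption 1 holds with $\Lambda=d\kappa_{Lg}$. Since $\Pr\{\|Z\|\le2\sqrt d\}\ge3/4$, the conclusion of Corollary 3 implies $\|\nabla f(x)\|\le(K+\kappa_{Lg}\sqrt d)r_j$. The proofs of Theorems 6 and 7(ii) then apply to $C_k$ with this larger constant.

(ii) Fix $b\in\mathbb N$. Superharmonicity is a local property, so $f_b=\min\{f,f^*+b+2\}$ has a finite trace bound. Let $K_b$ be its constant in Corollary 3. If $f(x)\le f^*+b$, then $f$ and $f_b$ have the same $R_x$.

Once $K_br_j^2\le1$, they also agree near $X$ outside the exceptional event of Corollary 3 for $f_b$. Hence, for large $j$, Theorem 6 holds with $K_b$ in place of $K$ and with the event $\{G\le b\}$. By the Borel–Cantelli lemma, the corresponding $J^*$ is almost surely finite on this event, and (10) gives $\epsilon^2T_\epsilon\to0$ there. Finally, $G<\infty$ almost surely by Theorem 5. □

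## 4 SHARPNESS OF THE RESULTS

### 4.1 A Matching Lower Bound

The construction below uses chains of hidden steps (Carmon et al. 2020), an oracle that reveals them rarely (Arjevani et al. 2023), and randomized telescoping (Rhee and Glynn 2015). Ou et al. (2026) use a different recursive construction for exact oracles and Lipschitz gradients. Our instances satisfy Assumption 1 but are not everywhere differentiable.

**Theorem 10.** There are absolute constants $c_1,c_2>0$ with the following property. Let $\sigma\ge0$, $\Lambda D/\epsilon^2\ge c_2$ and $d\ge c_2\log^2(\Lambda D/\epsilon^2)$. Suppose that a randomized algorithm returns a point after at most

$$c_1\left(\Lambda D\epsilon^{-2}+\sigma^2\Lambda^3D\epsilon^{-6}\right)$$

calls. Then there is a problem satisfying Assumption 1, with gap at most $D$ and variance at most $\sigma^2$, on which that point is $\epsilon$-stationary with probability less than $1/4$.

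*Proof.* We work at accuracy $1$ and rescale at the end.

*Building blocks.* Take a complete binary tree with its $2^n$ leaves at level $0$, numbered from left to right. Set

$$b_\ell=5(\ell+1),\qquad s_\ell=2^{3\ell/4},\qquad h_{-1}=0,\qquad h_\ell=2h_{\ell-1}+8b_\ell s_\ell.$$

Then $h_\ell\le c2^\ell$. Each level $\ell$ has two blocks of $b_\ell$ coordinates. One is shared by its left nodes and the other by its right nodes; the root counts as a left node. This uses $5(n+1)(n+2)$ coordinates.

Give each node $v$ of level $\ell$ an independent uniform key $\omega_v\in\{0,1\}^{b_\ell}$. With $x_{v,i}$ denoting the coordinates of its block, let

$$\delta_{v,i}(x)=\operatorname{dist}(x_{v,i}/s_\ell,\ 4\omega_{v,i}+8\mathbb Z)\in[0,4].$$

Say that $x$ *opens* $v$ if all $\delta_{v,i}(x)<2$. A given point opens $v$ for at most one value of $\omega_v$. Let $\phi(t)=t^2$ on $[0,1]$ and $\phi(t)=2t-1$ for $t\ge1$. Define

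$$p_v=s_\ell\sum_i(\phi(\delta_{v,i})-7),\qquad q_v=h_{\ell+1}\sum_i\left((\delta_{v,i}-1)^+\right)^2.$$

These functions have the following properties.

- We have $-7b_\ell s_\ell\le p_v\le0\le q_v$, and $q_v(x)\ge h_{\ell+1}$ unless $x$ opens $v$.
- If $\|\nabla p_v(x)\|\le1$, then all $\delta_{v,i}(x)<1$, and so $q_v(x)=0$.
- Each summand is a minimum over lattice translates. Hence $p_v$ and $q_v$ have trace bounds $2b_\ell/s_\ell$ and $2b_\ell h_{\ell+1}/s_\ell^2$, respectively.

*The objective.* Put $g_v=p_v$ at a leaf. If $v$ has level $\ell\ge1$, left child $v'$ and right child $v''$, put

$$g_v=\min\{g_{v'},\ \ q_{v'}+g_{v''}-h_{\ell-1},\ \ q_{v''}+p_v-2h_{\ell-1}\}. \tag{12}$$

Let $f=g_{\rm root}$. By induction, $-h_\ell<g_v\le0$, and $f$ has trace bound

$$\sup_\ell2b_\ell/s_\ell+\sum_\ell2b_\ell h_{\ell+1}/s_\ell^2=:c_3<\infty.$$

If $x$ does not open $v'$, the second term of (12) is positive and can be deleted. The same holds for $v''$ and the third term.

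We show by induction that $\|\nabla g_v(x)\|\le1$ implies $q_v(x)=0$. By Definition 1, a term attaining the minimum in (12) has gradient norm at most $1$ at $x$. So do its summands, because they depend on disjoint coordinates.

If the first term attained the minimum, then $q_{v'}(x)=0$ and the second would be strictly smaller. If the second did, then $q_{v''}(x)=0$ and the third would be strictly smaller. So the third does, whence $\|\nabla p_v(x)\|\le1$ and $q_v(x)=0$. In particular, every $1$-stationary point of $f$ opens the root.

*The oracle.* Let $f^{(0)}=f$. For $1\le\ell\le n$, obtain $f^{(\ell)}$ by setting $g_v=0$ at level $\ell$ and applying (12) above it. Then $f^{(n)}=0$ and $|f^{(\ell)}-f|\le h_\ell$, and the deletion rules remain valid. For $\alpha\in(0,1]$, let $\alpha_\ell=\min\{1,8^\ell\alpha\}$. With $\xi$ uniform on $[0,1]$, set

$$F(x,\xi)=\sum_{\ell=0}^{n-1}\frac{\mathbb I\{\xi\le\alpha_\ell\}}{\alpha_\ell}\left(f^{(\ell)}(x)-f^{(\ell+1)}(x)\right).$$

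This is unbiased, and its standard deviation is at most

$$\sum_\ell2h_{\ell+1}8^{-\ell/2}\sqrt{1/\alpha-1}\le c\sqrt{1/\alpha-1}.$$

*Measuring progress.* Keep an integer $m$, initially zero, and stop the following procedure if it reaches $2^n$. A node is *exposed* if all its leaves are among the first $m$. The *frontier* consists of the unexposed children of the ancestors of leaf $m+1$. It has at most two nodes per level.

For a call $(x,\xi)$, let $\ell<n$ be least with $\xi\le\alpha_\ell$; if there is none, the answer is zero. A *round* tests whether $x$ opens each frontier node of level at least $\ell$. Call a positive test a *hit*. If there are hits, raise $m$ to the last leaf below a hit node and start another round. After a round without hits, finish the call, raising $m$ by one if $\ell=0$.

Given the test outcomes, the exposed keys now determine $f^{(\ell')}(x)$ for every $\ell'\ge\ell$, and hence the answer. To see this, descend from the root toward leaf $m+1$, with $m$ as in the last round. At each node above level $\ell'$, the right child is unopened, so the third term of (12) is deleted. The left child is either unexposed and unopened, which deletes the second term, or exposed together with its subtree. In both cases only the value at the next node of the descent is unknown. At level $\ell'$ this value is zero, or, if $\ell'=0$, it comes from the leaf just exposed.

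Thus the run depends on an unexposed key only through the tests of its node.

*Counting hits.* Suppose that at most $N$ calls are made. Fix a node $v$ of level $\ell$ and all randomness other than $\omega_v$. Suppose that, if all its tests fail, $t$ distinct keys are tried before $v$ is exposed or the run ends. Then $v$ is hit with probability $t2^{-b_\ell}$. Its expected number of tests is at least $\sum_{i<t}(1-i2^{-b_\ell})\ge t/2$. Therefore

$$\Pr\{v\text{ is hit}\}\le2^{1-b_\ell}\,\mathbb E[\text{number of tests of }v].$$

Let $O_\ell$ count the hits at level $\ell$, and let $\Pi=\sum_\ell2^{\ell+1}O_\ell$. This is bounded, since each node is hit at most once. Let $N_\ell$ count the calls with $\xi\le\alpha_\ell$, so that $\mathbb E N_\ell\le8^\ell\alpha N$. Every repeated round follows a hit, so level $\ell$ has at most $2(N_\ell+\Pi)$ tests. Hence

$$\mathbb E\Pi\le\sum_{\ell\ge0}2^{-4\ell-2}(8^\ell\alpha N+\mathbb E\Pi)\le\tfrac12\alpha N+\tfrac12\mathbb E\Pi.$$

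A hit at level $\ell$ raises $m$ by at most $2^{\ell+1}$. So the final $m$ is at most $\Pi+N_0$, and $\mathbb E m\le2\alpha N$.

If $N\le2^n/(16\alpha)$, then $\Pr\{m=2^n\}\le1/8$. Otherwise the root is neither tested nor exposed, and the output is computed without its key. The output therefore opens the root with probability at most $1/8+2^{-5}<1/4$. The same bound holds for some fixed choice of keys.

*Scaling.* Replace $F(x,\xi)$ by $\gamma\epsilon F(x/\gamma,\xi)$, where $\gamma=c_3\epsilon/\Lambda$. The accuracy becomes $\epsilon$ and the trace bound becomes $\Lambda$. The gap is at most $c2^n\epsilon^2/\Lambda$, and the variance is at most $c\epsilon^4\Lambda^{-2}(1/\alpha-1)$. We may thus take $2^n$ of order $\Lambda D/\epsilon^2$ and $1/\alpha$ of order $1+\sigma^2\Lambda^2/\epsilon^4$. □

### 4.2 Necessity of Randomization and of the Trace Bound

With exact values, a method based on coordinate designs is deterministic. The following resisting-oracle argument shows that no such method can bound its work in terms of $\Lambda$, $D$, $d$ and $\epsilon$.

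**Theorem 11.** Let $d\ge2$, $\Lambda,D,\epsilon>0$ and $N\in\mathbb N$. Consider a deterministic algorithm with access to exact values and derivatives of all orders. There is an $f\in C^\infty$ with trace bound $\Lambda$ and $\sup f-\inf f\le D$ such that none of the first $N$ points it queries or reports is $\epsilon$-stationary.

*Proof.* Fix $u$ with $\|u\|=2\epsilon$. Answer every query with value $0$, gradient $u$ and zero higher derivatives. Let $y_i$ be the distinct points among the first $N$. Choose $\delta\in(0,1)$ so that the balls of radius $\delta$ about them are disjoint and $a:=4\epsilon\delta\le D/2$.

On the ball $\|y\|<\delta$, the function $l(y)=a+u^\top y$ lies in $[a/2,3a/2]$. Let $\Phi(y)=\|y\|^{2-d}$, or $-\log\|y\|$ if $d=2$. Let $\chi\ge0$ be smooth, compactly supported in the ball, and equal to one near the origin. Since $\Phi$ is harmonic, $\psi=\tau\chi\Phi$ satisfies $\operatorname{tr}\nabla^2\psi\le\Lambda$ off the origin for small $\tau>0$.

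Take a smooth convex $\eta$ with $\eta(t)=t^+$ for $|t|\ge a/4$, and put $\varphi=l-\eta(l-\psi)$. Then $\varphi=l$ near the origin, $\varphi=0$ near the boundary, and $0\le\varphi\le3a/2$. Since $0\le\eta'\le1$,

$$\operatorname{tr}\nabla^2\varphi=\eta'\operatorname{tr}\nabla^2\psi-\eta''\|\nabla(l-\psi)\|^2\le\Lambda.$$

Extend $\varphi$ by zero. Then $f=\sum_i\varphi(\cdot-y_i)-a$ agrees with all the answers and has gradient $u$ at each $y_i$. □

Finally, consider any convex upper bound on curvature. By this we mean a closed convex set $\mathcal C$ of symmetric matrices that contains $0$, and contains $H'$ whenever $H'\preceq H\in\mathcal C$.

**Theorem 12.** Fix $\epsilon,D,\sigma>0$. Consider all problems with $f\in C^2$, $\nabla^2f\in\mathcal C$ everywhere, gap at most $D$ and variance at most $\sigma^2$. An $\epsilon$-stationary point can be returned with probability at least $1/4$, using a number of calls bounded over this class, if and only if

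$$\sup_{H\in\mathcal C}\operatorname{tr}(PH)<\infty\quad\text{for some }P\succ0.$$

*Proof.* If such a $P$ exists, then $f(P^{1/2}\,\cdot)$ has a trace bound that is uniform over the class. Apply Corollary 8 to it with accuracy at most $\epsilon\sqrt{\lambda_{\min}(P)}$.

Otherwise the convex cone $\mathcal K=\{P:\sup_{H\in\mathcal C}\operatorname{tr}(PH)<\infty\}$ misses the open positive definite cone. Separation gives a nonzero $Q\succeq0$ with $\operatorname{tr}(PQ)\le0$ on $\mathcal K$. If $tQ\notin\mathcal C$ for some $t>0$, strict separation would give a $P$ with

$$t\operatorname{tr}(PQ)>\sup_{H\in\mathcal C}\operatorname{tr}(PH)\ge0,$$

a contradiction. Hence $tuu^\top\in\mathcal C$ for all $t\ge0$, where $u$ is a leading unit eigenvector of $Q$.

For small $\delta>0$ the class therefore contains

$$f_l(x)=2\epsilon\sqrt{(u^\top(x-x_0)-2l\delta)^2+\delta^2},\qquad l=1,\dots,8.$$

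Their $\epsilon$-stationary sets are disjoint, and $|f_l-f_1|\le32\epsilon\delta$. Use additive Gaussian noise of variance $\sigma^2$. For an algorithm making at most $N$ calls, the laws of the output under $f_l$ and $f_1$ have Kullback–Leibler divergence at most $N(32\epsilon\delta)^2/(2\sigma^2)$.

Under $f_1$, the stationary set of some $f_l$ has probability at most $1/8$. For small $\delta$, Pinsker's inequality shows that it has probability less than $1/4$ under $f_l$. □

## 5 CONCLUSION

The iteration complexity theorem for ASTRO-DF does not need a Lipschitz gradient once the design, radius and reported point are randomized. An upper bound on the signed trace of the Hessian gives $o(\epsilon^{-2})$ iterations and $o(\epsilon^{-6})$ oracle calls on almost every run. It also gives a dimension-free worst-case bound, which is optimal up to absolute constants when $d$ exceeds a constant multiple of $\log^2(\Lambda D/\epsilon^2)$. Our constants are large, and we make no claim about practical performance. We leave open the optimal rate under the trace bound in smaller dimensions and with common random numbers.
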